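# Sharp Limits on Boundary Output Feedback for Unstable Parabolic PDEs: Optimal Gain, Sensor Location and Convex Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the best achievable $L_2$-gain from a distributed disturbance to the state grows with the reaction coefficient $\lambda$, for scalar parabolic PDEs under Dirichlet actuation and output feedback. For the heat equation on a smooth bounded convex domain $\Omega\subset\mathbb R^n$, with actuation and flux measurement on the whole boundary, the optimal gain is $e^{\Theta(\Omega)\sqrt\lambda}$ up to powers of $\lambda$. Here $\Theta(\Omega)$ is the value of an extremal problem for plurisubharmonic functions. If $\Omega$ is centrally symmetric, $\Theta(\Omega)$ is the inradius times $\kappa=\frac{4\sqrt2}{\pi}\log(1+\sqrt2)$.

For the heat equation on the unit interval, with one insulated end and one fixed point sensor, the exponent depends on the arithmetic of the sensor position. It is at least $\kappa$ at every irrational position, strictly less than $\kappa$ at every rational position which detects all modes, and least at the insulated end. For one-dimensional PDEs with smooth variable coefficients and a flux sensor at the actuated end, we obtain the exact asymptotics, including the constant factor. The lower bounds hold for all well-posed causal controllers. The upper bounds use finite-dimensional linear controllers.

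## I. INTRODUCTION

A reaction term can make a diffusion process unstable, and the number of unstable modes increases with the reaction coefficient $\lambda$. Boundary output feedback can restore stability for every $\lambda$. This paper asks how much the stabilized system must amplify disturbances, and how the answer depends on the coefficients, the sensor and the domain.

The question comes from Gahlawat and Peet [1]. They use Sum-of-Squares (SOS) programming to design observer-based controllers for inhomogeneous parabolic PDEs with Dirichlet actuation and a collocated flux measurement. They prove that the resulting $L_2$-gain is finite, assess the method by increasing $\lambda$, and leave $H_\infty$-optimal control open. We study the optimal gain for their plant and their performance criterion. We do not study the feasibility of their SOS conditions.

There are three results.

a) For the class of PDEs in [1], the optimal gain is asymptotic to $C_0L^{-1/2}\lambda^{-5/4}e^{\kappa L\sqrt\lambda}$. Here $C_0$ is an explicit universal constant, $L=\int_0^1a^{-1/2}dx$, and $a$ is the diffusion coefficient.

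b) Moving the sensor to the unactuated end lowers the exponent for every PDE in this class. For the heat equation, a sensor at a rational point $p/q$ which detects all modes gives an exponent $\kappa_{1/q}<\kappa$. No irrational point improves on $\kappa$.

c) For the heat equation on a smooth bounded convex domain, actuated and measured on the whole boundary, we identify the exact exponent in every dimension. It lies between $\kappa$ times the inradius and $\kappa$ times half the minimal width.

Earlier work on $H_\infty$ control of PDEs includes Riccati conditions [2], [3], convex sufficient conditions [4], and closed-form solutions for stable self-adjoint plants [5]. Karafyllis and Krstic [6] show that boundary state feedback cannot make the disturbance gain arbitrarily small. Finite-dimensional stabilizers for unbounded inputs and outputs are constructed in [7], [8].

The closest estimates for large $\lambda$ concern the costs of null control and rapid stabilization, where bounds of the form $e^{C\sqrt\lambda}$ go back to [9]; see also [10]. The dependence of such constants on geometry is known to be delicate [11], [12]. We know of no earlier result with matching constants for the present problem in dimension two or more. Diophantine conditions on sensor position appear in Dolecki's work on observability [13]. There, points which are poorly approximated by rationals are favorable. For the closed-loop gain, they are exponentially worse than the rational points in b).

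Our approach uses several established ideas. The reduction to interpolation at the unstable poles, and to a Hankel norm, follows [14], [15]. The principle that nonlinear controllers do not improve such bounds appears in [16]. Stable modes are compensated by a residual mode filter [17], and Bézout identities for commensurate lengths are used in [18]. In several dimensions we use an extremal function of Siciak type [19] and the $L_2$ theory of the $\bar\partial$ equation [20], [21].

Section III states the problem and Section IV defines the exponents. Section V gives three inequalities for the optimal gain, which are proved in the Appendix. Section VI contains the main results, and Section VII evaluates the constants.

## II. NOTATION

The letter $C$ denotes positive constants independent of $\lambda$. We write $X\preceq Y$ if $X\le\lambda^CY$ for all large $\lambda$, and $X\doteq Y$ if $X\preceq Y\preceq X$. The notation $X\sim Y$ means $X/Y\to1$, and $X\asymp Y$ means $C^{-1}\le X/Y\le C$. The $L_2$ inner product is $\langle\cdot,\cdot\rangle$, and $\|w\|_m^2=\int m|w|^2$ for a weight $m$. Norms of signals include integration in time.

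We use $\mathcal H^p$ for the Hardy spaces of $\mathbb C_+=\{\operatorname{Re}s>0\}$, with boundary measure $d\omega/2\pi$. The following facts can be found in [22].

- Every unit vector $G\in\mathcal H^1$ is a product of two unit vectors of $\mathcal H^2$, and $|G(s)|\le1/(2\operatorname{Re}s)$.
- The Smirnov class is an algebra. It contains the outer functions and every holomorphic function which is $O(e^{C|s|^{1/2}})$ on $\mathbb C_+$.
- A Smirnov function with boundary values in $L_p$ belongs to $\mathcal H^p$.

For convex $K\subset\mathbb R^n$, let $H_K(v)=\sup_{x\in K}x\cdot v$. The spatial Fourier transform is $\hat z(\xi)=\int z(x)e^{-ix\cdot\xi}dx$, and $\xi\cdot\xi=\sum\xi_i^2$ for $\xi\in\mathbb C^n$.

## III. PROBLEM STATEMENT

The first plant is that of [1]:
$$
w_t=a(x)w_{xx}+b(x)w_x+(c(x)+\lambda)w+f,\qquad w_x(0,t)=0,\quad w(1,t)=u(t). \tag{1}
$$
The coefficients are smooth on $[0,1]$ and $a>0$. The measurement is either $y=w_x(1,t)$, as in [1], or $y=w(x_0,t)$ for a fixed $x_0\in[0,1)$.

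The second plant is
$$
w_t=\Delta w+\lambda w+f\ \text{ in }\Omega,\qquad w=u,\quad y=-\partial_{\mathbf n}w\ \text{ on }\partial\Omega, \tag{2}
$$
where $\Omega\subset\mathbb R^n$ is a bounded convex domain with smooth boundary.

A controller is a causal map from $y$ to $u$ which sends $0$ to $0$. It may be nonlinear and time-varying. It is *admissible* if, for $w(0)=0$, every square-integrable $f$ and every $T$, the closed loop has exactly one solution in $L_2(0,T;H^2)\cap H^1(0,T;L_2)$. Define
$$
\gamma(\lambda)=\inf_{\text{admissible controllers}}\ \sup_{f\ne0}\frac{\|w\|_{L_2(0,\infty;L_2)}}{\|f\|_{L_2(0,\infty;L_2)}} .
$$
Let $\gamma_{\rm fd}(\lambda)\ge\gamma(\lambda)$ be the infimum over the admissible controllers which are finite-dimensional, linear, time-invariant and exponentially stabilizing.

Both functions are nondecreasing. Indeed, given a controller for $\lambda+\delta$ with $\delta>0$, apply it to $e^{\delta t}y$ and multiply its output by $e^{-\delta t}$. By causality, the original gain inequality holds on every interval $[0,T]$. Integrating the squared inequality against $2\delta e^{-2\delta T}dT$ gives the same gain bound at $\lambda$.

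### A. A Common Form

In (1), use $\int_0^xa^{-1/2}$ as the new spatial variable, and divide $w$ and $f$ by $a^{1/4}\exp(-\int_0^xb/2a)$. After rescaling $u$, we obtain
$$
w_t=w_{xx}+(\lambda-V(x))w+f,\qquad w_x(0,t)=b_0w(0,t),\quad w(L,t)=u(t),
$$
with $V$ smooth and $L=\int_0^1a^{-1/2}dx$. The original norm becomes $\|\cdot\|_m$ for a smooth weight $m>0$. None of $V,b_0,m$ depends on $\lambda$. For (2), set $m=1$.

In both cases the generator $\mathcal A$ for $u=0$ is self-adjoint on unweighted $L_2$, with eigenvalues $s_1\ge s_2\ge\cdots$. For test trajectories $z$ with values in $D(\mathcal A)$, Green's formula gives
$$
\tfrac{d}{dt}\langle w,z\rangle=\langle w,\dot z+\mathcal Az\rangle+\langle u,\mathcal B^*z\rangle+\langle f,z\rangle , \tag{3}
$$
where $\mathcal B^*z=-z_x(L)$ for (1) and $\mathcal B^*z=-\partial_{\mathbf n}z$ for (2). Let $\mathcal C$ be the measurement restricted to $D(\mathcal A)$. For the flux measurements we scale $y$ so that $\mathcal C=\mathcal B^*$.

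Write $\mathcal R(s)=(s-\mathcal A)^{-1}$ and $\rho=\sup_\omega\|\mathcal R(i\omega)\|$. Let $\mathcal D(s)$ be the transfer function from $u$ to $w$. Operator norms refer to $\|\cdot\|_m$. The spectral projection onto the modes with $s_j>0$ is $\Pi_+$, and its range is $X_+$.

Call $\lambda$ *regular* if $\min_j|s_j|\ge1$ in case (1), or $\min_j|s_j|\ge\lambda^{-n}$ in case (2). The eigenvalue gaps for (1) tend to infinity, and (2) has $O(\lambda^{n/2})$ unstable modes. Hence every interval of length $3$ sufficiently far to the right contains a regular value. By monotonicity, it suffices to prove our asymptotic statements for regular $\lambda$, which we assume from now on. Then $\rho\le C$ for (1) and $\rho\preceq1$ for (2).

## IV. THE EXPONENTS

Let $\eta(\sigma)=|\operatorname{Im}\sqrt{1-\sigma}|$. This function is subharmonic on $\mathbb C$, and its Laplacian is the measure $(1-\sigma)^{-1/2}d\sigma$ on $(-\infty,1)$. For $\operatorname{Re}\sigma\ge0$, define
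$$
h(\sigma)=\eta(\sigma)+\frac1\pi\int_0^1\log\left|\frac{\sigma+1-x^2}{\sigma-1+x^2}\right|dx .
$$
The second term is the Green potential of that measure in $\mathbb C_+$. It is continuous, bounded, nonnegative, and zero on the imaginary axis. Thus $h$ is harmonic in $\mathbb C_+$ and $0\le h-\eta\le C$.

Since $h-\operatorname{Re}\sqrt\sigma$ is bounded, $h$ is the Poisson integral of $\eta$. For $\sigma>0$ this reads $h(\sigma)=\frac1\pi\int\eta(i\sigma\theta)(1+\theta^2)^{-1}d\theta$. As $\eta(i\theta)$ increases with $|\theta|$, the function $h$ increases on $(0,\infty)$. Let $\mathbf h$ be the holomorphic function with real part $h$ which is real on $(0,\infty)$.

For $r\ge0$ and $\tilde r=\sqrt{2+r^2}$, direct integration gives
$$
h(1+r^2)=\tfrac2\pi\left(\tilde r\operatorname{arccoth}\tilde r+r\arctan r\right).
$$
The first derivative in $r$ is $\frac2\pi\left(\arctan r+\frac r{\tilde r}\operatorname{arccoth}\tilde r\right)$, which runs from $0$ to $1$. The second derivative is
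$$
\frac4\pi\left(\frac1{\tilde r^2(1+r^2)}+\frac{\operatorname{arccoth}\tilde r}{\tilde r^3}\right)>0 .
$$
In particular,
$$
2h(1)=\kappa:=\frac{4\sqrt2}{\pi}\log(1+\sqrt2),\qquad \pi h'(1)=1+\frac{\pi\kappa}8 . \tag{4}
$$

**Definition 1.** For $0<\nu\le1$, let
$$
\kappa_\nu=\min_{r\ge0}\left[\tfrac4\pi\left(\tilde r\operatorname{arccoth}\tilde r+r\arctan r\right)-\nu r\right].
$$

Thus $\kappa_\nu$ is the minimum of $\Psi_\nu:=2h-\nu\eta$ on $[1,\infty)$. It is attained at a unique point $\sigma_\nu>1$, where the second derivative is positive. It is strictly decreasing in $\nu$, and $\kappa_\nu\uparrow\kappa$ as $\nu\downarrow0$.

**Lemma 1.** *There is a polygonal path through the open first quadrant which leaves a point $i\theta_0$, $\theta_0>0$, horizontally and reaches $\sigma_\nu$ vertically, such that $\Psi_\nu<\kappa_\nu$ on $[0,i\theta_0]$ and on the path, except at $\sigma_\nu$.*

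*Proof.* The function $\Psi_\nu$ is harmonic near $\sigma_\nu$ and symmetric about the real axis. Hence $\Psi_\nu<\kappa_\nu$ on a short vertical segment above $\sigma_\nu$. Let $O$ be the component of $\{\Psi_\nu<\kappa_\nu\}$ in the open quadrant which contains this segment. It is bounded, since $\Psi_\nu\ge\eta$.

By the minimum principle, $\Psi_\nu<\kappa_\nu$ at some point of $\partial O$. That point must lie on $[0,1)$ or on the imaginary axis. On both sets $\Psi_\nu$ increases with distance from the origin, so $\Psi_\nu<\kappa_\nu$ near the whole segment from that point to $0$. Thus $O$ contains all points of the open quadrant near $0$, and the path can be drawn in $O$. ∎

**Definition 2.** Let $\mathcal U(\Omega)$ be the set of plurisubharmonic functions $\psi$ on $\mathbb C^n$ such that $\psi(\xi)-H_\Omega(\operatorname{Im}\xi)$ is bounded above, and is nonpositive wherever $\operatorname{Re}(\xi\cdot\xi)\ge1$. Set
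$$
\Theta(\Omega)=2\sup\{\psi(\xi):\ \psi\in\mathcal U(\Omega),\ \xi\in\mathbb R^n\}.
$$

**Lemma 2.** *If $\Omega$ has inradius $r_\Omega$ and minimal width $2l_\Omega$, then $\kappa r_\Omega\le\Theta(\Omega)\le\kappa l_\Omega$. If $\Omega$ is centrally symmetric, then $\Theta(\Omega)=\kappa r_\Omega$.*

*Proof.* Translating $\Omega$ adds a linear function of $\operatorname{Im}\xi$ to each $\psi$, so it does not change $\Theta$.

For the lower bound, center a largest inscribed ball at $0$. Extend $h$ by $\eta$ to the left half-plane. The extension $\tilde h$ is subharmonic, because $\tilde h\ge\eta$ with equality on the imaginary axis. Moreover,
$$
\eta(1-\xi\cdot\xi)^2=\tfrac12\big(|\xi\cdot\xi|-\operatorname{Re}\xi\cdot\xi\big)\le|\operatorname{Im}\xi|^2 .
$$
Therefore $r_\Omega\tilde h(1-\xi\cdot\xi)$ belongs to $\mathcal U(\Omega)$. Its value at $0$ is $\kappa r_\Omega/2$.

For the upper bound, assume $\Omega\subset\{|x\cdot e|\le l_\Omega\}$ with $|e|=1$. Given $\psi\in\mathcal U(\Omega)$ and a real vector $\xi'\perp e$, put
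$$
v(\sigma)=\max_\pm\psi(\xi'\pm\sqrt{1-\sigma}\,e).
$$
This function is subharmonic. It satisfies $v\le l_\Omega\eta$ for $\operatorname{Re}\sigma\le0$, and $v-l_\Omega h$ is bounded above on $\mathbb C_+$. The maximum principle gives $v\le l_\Omega\tilde h$. Every real $\xi$ corresponds to some $\xi'$ and some real $\sigma\le1$, where $\tilde h\le\kappa/2$.

Finally, a centrally symmetric convex domain has $l_\Omega=r_\Omega$. ∎

## V. PRELIMINARY INEQUALITIES

The first inequality uses a disturbance which cannot be detected before time $0$. For $f\in L_2(\mathbb R;L_2)$, let $w^f$ be the unique solution of $\dot w=\mathcal Aw+f$ in $L_2(\mathbb R;D(\mathcal A))$.

**Lemma 3.** *Let $f,g\in L_2(\mathbb R;L_2)$ and $\alpha,\beta\in X_+$ be real. Suppose that, for $t<0$,*
$$
\mathcal C(w^f+e^{t\mathcal A}\beta)=0,\qquad \mathcal B^*(w^g+e^{t\mathcal A}\alpha)=0 .
$$
*If $\gamma<\infty$, then $|\langle\alpha,\beta\rangle|\le(\gamma+\rho)\|f\|_m\|g\|_{1/m}$. In particular, for Plant (2), every $z\in L_2(0,\infty;H_0^2)\cap H^1(0,\infty;L_2)$ satisfies*
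$$
\|z(0)\|^2\le(\gamma+2\rho)\,\|\dot z+\mathcal Az\|^2. \tag{5}
$$

The second inequality converts a controller for the unstable modes into a controller for the PDE. Let $(A,B,C_+)$ be the part of the plant on $X_+$, and let $P_+(s)=C_+(s-A)^{-1}B$.

**Lemma 4.** *In case (2), restrict $u$ to a finite-dimensional space of smooth functions and project $y$ onto that space. Suppose that a strictly proper rational controller $K_+$ internally stabilizes $(A,B,C_+)$. Then, with $Q=K_+(I-P_+K_+)^{-1}$,*
$$
\gamma_{\rm fd}\le\rho+\sup_\omega\|\mathcal D(i\omega)\|\,\|Q(i\omega)\|\,\|\mathcal C\mathcal R(i\omega)\| .
$$

The rest of this section concerns Plant (1), for which these two bounds nearly coincide. Write
$$
k^2=\lambda-s,\qquad \mu=|\operatorname{Im}k|=\sqrt\lambda\,\eta(s/\lambda).
$$
Let $\varphi_s$ solve $\varphi''+(k^2-V)\varphi=0$ with $\varphi(0)=1$ and $\varphi'(0)=b_0$. Put $d(s)=\varphi_s(L)$ and $\varphi_j=\varphi_{s_j}$. The zeros of $d$ are the $s_j$, and they are simple. Green's formula gives
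$$
\mathcal D(s)=\frac{\varphi_s}{d(s)},\qquad \mathcal B^*\mathcal R(s)g=\frac{\int\varphi_sg}{d(s)},\qquad \mathcal B^*\varphi_j=\frac{\|\varphi_j\|^2}{d'(s_j)}. \tag{6}
$$

The classical Sturm–Liouville estimates [23, Sec. 1.1] are
$$
\varphi_s(x)=\cos kx+O(e^{\mu x}/|k|),\qquad k_j^2:=\lambda-s_j=(\pi j/L)^2+O(j),\qquad\|\varphi_j\|^2\to L/2 .
$$
Neither $k_j$ nor $\varphi_j$ depends on $\lambda$. Since $2|\cos kx|^2=\cosh2\mu x+\cos(2x\operatorname{Re}k)$, we have, uniformly as $|k|\to\infty$,
$$
\|\varphi_s\|_m^2\sim\frac12\int_0^Lm\cosh(2\mu x)\,dx\asymp\frac{e^{2L\mu}}{1+\mu}. \tag{7}
$$

If $\operatorname{Re}s\ge0$ and $s$ is at distance at least $1/2$ from the spectrum, the eigenfunction expansion gives $\|\mathcal R(s)\|_{L_2\to H^2}\le C\lambda$. For such $s$, (6) implies
$$
|d(s)|\ge\|\varphi_s\|/(C\lambda). \tag{8}
$$

Let $E$ and $F$ be the outer functions, positive on $(0,\infty)$, with
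$$
|E(i\omega)|=\|\varphi_{i\omega}\|_m,\qquad |F(i\omega)|=|d(i\omega)|\,\|\mathcal C\mathcal R(i\omega)\| .
$$
Applying $\mathcal C\mathcal R(i\omega)$ to $(i\omega-\mathcal A)z_0$, for a fixed $z_0$ with $\mathcal Cz_0=1$, shows that $\|\mathcal C\mathcal R(i\omega)\|\ge C^{-1}(\lambda+|\omega|)^{-1}$. Together with (7) and (8), this gives
$$
C^{-1}(\lambda+|\omega|)^{-3}e^{2L\mu}\le|E(i\omega)F(i\omega)|\le C\lambda e^{2L\mu}. \tag{9}
$$

**Lemma 5.** *For Plant (1), suppose that $\mathcal C\varphi_j\neq0$ whenever $s_j>0$. Define*
$$
S(\Phi)=\sum_{s_j>0}\frac{\Phi(s_j)}{d'(s_j)\,\mathcal C\varphi_j},\qquad \Gamma=\sup\{|S(EFG)|:\ \|G\|_{\mathcal H^1}\le1\}.
$$
*Then $\Gamma-\rho\le\gamma\le\gamma_{\rm fd}\le\Gamma+\rho$.*

We will use two consequences of (9).

**(U)** If $\|G\|_{\mathcal H^1}\le1$, then $|(EFG)(s)|\le C\lambda e^{2L\sqrt\lambda\,h(s/\lambda)}$ for $\operatorname{Re}s\ge1/2$.

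**(L)** If $\Phi$ is a Smirnov function with $|\Phi(i\omega)|\le e^{2L\mu}|1+i\omega/\lambda|^{-5}$, then $\|\Phi/(EF)\|_{\mathcal H^1}\le C\lambda^4$. Hence $|S(\Phi)|\preceq\Gamma$.

## VI. THE OPTIMAL GAIN

### A. Collocated Measurement

**Theorem 1.** *For Plant (1) with $y=w_x(1,t)$, as $\lambda\to\infty$,*
$$
\gamma\sim\gamma_{\rm fd}\sim C_0\,L^{-1/2}\lambda^{-5/4}e^{\kappa L\sqrt\lambda},\qquad C_0=\frac{e^{2\mathsf G/\pi}}{16\sqrt{1+\pi\kappa/8}},
$$
*where $L=\int_0^1a^{-1/2}dx$ and $\mathsf G$ is Catalan's constant.*

*Proof.* Here $\mathcal C=\mathcal B^*$. By (6), $|F(i\omega)|=\|\varphi_{i\omega}\|_{1/m}$, and $S(EFG)=\sum\Lambda_jG(s_j)$ with
$$
\Lambda_j=E(s_j)F(s_j)/\|\varphi_j\|^2>0 .
$$
The unit vector $G=2\lambda/(s+\lambda)^2$ and the pointwise bound in $\mathcal H^1$ give
$$
\sum_{s_j>0}\frac{2\lambda\Lambda_j}{(s_j+\lambda)^2}\le\Gamma\le\sum_{s_j>0}\frac{\Lambda_j}{2s_j}. \tag{10}
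$$

For $j>\lambda^{1/3}$ we have $h(s_j/\lambda)\le h(1)-\lambda^{-1/3}/C$. By (9), these indices contribute at most $\lambda^C\exp(\kappa L\sqrt\lambda-\lambda^{1/6}/C)$ to either sum, which is negligible. For $j\le\lambda^{1/3}$ we have $s_j/\lambda\to1$ uniformly, and
$$
2L\sqrt\lambda\,h(s_j/\lambda)=\kappa L\sqrt\lambda-2Lh'(1)k_j^2/\sqrt\lambda+O(\lambda^{-1/6}). \tag{11}
$$

As $\mu\to\infty$, (7) gives $\|\varphi_s\|_m^2\sim m(L)e^{2L\mu}/(8\mu)$. The same holds with $1/m$ in place of $m$, so the weight cancels in $EF$. For each $\theta\ne0$, therefore,
$$
\log|(EF)(i\lambda\theta)|-2L\sqrt\lambda\,\eta(i\theta)+\tfrac12\log\lambda\ \longrightarrow\ -\log(8\eta(i\theta)).
$$
By (7), the left side is bounded in modulus by $C+|\log\eta(i\theta)|$. Dominated convergence thus applies to its Poisson integral at $s_j/\lambda$. Using $\eta(i\tan\vartheta)=\sin(\vartheta/2)/\sqrt{\cos\vartheta}$, we compute
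$$
\frac1\pi\int\frac{\log\eta(i\theta)}{1+\theta^2}d\theta=\frac2\pi\int_0^{\pi/2}\Big(\log\sin\frac\vartheta2-\frac12\log\cos\vartheta\Big)d\vartheta=-\frac{2\mathsf G}\pi-\frac{\log2}2 .
$$
Hence, uniformly for $j\le\lambda^{1/3}$,
$$
E(s_j)F(s_j)\sim\frac{\sqrt2\,e^{2\mathsf G/\pi}}{8\sqrt\lambda}\,e^{2L\sqrt\lambda\,h(s_j/\lambda)}. \tag{12}
$$

Finally, comparison with an integral gives
$$
\sum_{j\le\lambda^{1/3}}\frac{e^{-2Lh'(1)k_j^2/\sqrt\lambda}}{\|\varphi_j\|^2}\sim\frac2L\int_0^\infty e^{-2\pi^2h'(1)x^2/(L\sqrt\lambda)}dx=\frac{\lambda^{1/4}}{\sqrt{2\pi h'(1)L}} .
$$
Both sums in (10) are therefore asymptotic to $(2\lambda)^{-1}\sum_{j\le\lambda^{1/3}}\Lambda_j$. By (4), (11) and (12), this is asymptotic to the stated expression. Lemma 5 completes the proof. ∎

### B. Sensor Location

**Theorem 2.** *Consider Plant (1) with $y=w(x_0,t)$, where $x_0\in[0,1)$ is fixed.*

*(a) If $x_0=0$, then $\gamma\doteq\gamma_{\rm fd}\doteq e^{\kappa_1L\sqrt\lambda}$.*

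*For the remaining statements, let $a=1$ and $b=c=0$.*

*(b) If $x_0=p/q$ in lowest terms and $p+q$ is odd, then $\gamma\doteq\gamma_{\rm fd}\doteq e^{\kappa_{1/q}\sqrt\lambda}$.*

*(c) If $x_0=p/q$ with $p$ and $q$ odd, then $\gamma=\infty$ for $\lambda>q^2\pi^2/4$.*

*(d) If $x_0$ is irrational, then $\liminf_{\lambda\to\infty}\lambda^{-1/2}\log\gamma\ge\kappa$. If, in addition, $x_0$ is not a Liouville number, then $\lambda^{-1/2}\log\gamma$ and $\lambda^{-1/2}\log\gamma_{\rm fd}$ both tend to $\kappa$.*

*Proof.* In (b)–(d) we have
$$
L=1,\quad k_j=(j-\tfrac12)\pi,\quad d(s)=\cos k,\quad d'(s_j)=\frac{\sin k_j}{2k_j},\quad \mathcal C\varphi_j=\cos k_jx_0 .
$$
In case (c), the mode with $k_j=q\pi/2$ is unstable and vanishes at $x_0$. A disturbance along this mode gives $y=u=0$ and an unbounded state. In cases (b) and (d), no mode vanishes at $x_0$.

*Step 1: An identity.* Let $N>0$ and $l$ be odd integers, and put $\theta=Nx_0-l$. We have $\cos lk_j=0$ and $\sin lk_j=(-1)^{(l-1)/2}\sin k_j$. Hence $\cos Nk_jx_0=\pm\sin\theta k_j/\sin k_j$. Expanding $\cos Nx/\cos x$ in exponentials yields
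$$
\frac{\sin\theta k_j}{\sin k_j\,\cos k_jx_0}=\pm\sum_{|\ell|<N/2}(-1)^\ell e^{2i\ell k_jx_0}, \tag{13}
$$
with a sign independent of $j$.

*Step 2: Irrational positions.* Fix $\delta\in(0,1)$. The odd multiples of $x_0$ are dense modulo $2$, so we can choose $N$ and $l$ with $|\theta|<\delta$. The function
$$
\Phi(s)=e^{(2-\delta)\sqrt\lambda\,\mathbf h(s/\lambda)}(1+s/\lambda)^{-5}\,\frac{\sin\theta k}{k}
$$
satisfies the hypothesis of (L). By (13),
$$
S(\Phi)=\pm2\sum_{|\ell|<N/2}(-1)^\ell\sum_{s_j>0}g_je^{2i\ell k_jx_0},\qquad g_j=\frac{e^{(2-\delta)\sqrt\lambda\,h(s_j/\lambda)}}{(1+s_j/\lambda)^5}.
$$

Put $g_*=e^{(2-\delta)h(1)\sqrt\lambda}$. The $g_j$ are positive, and $g_j\ge g_*/C$ for $j\le\lambda^{1/4}$. Thus the inner sum for $\ell=0$ is at least $\lambda^{1/4}g_*/C$.

The sequence $g_j/g_*$ is a product of two monotone sequences in $[0,1]$, so its total variation is at most $2$. For $\ell\ne0$, the partial sums of $e^{2i\ell k_jx_0}$ are bounded, because $\ell x_0\notin\mathbb Z$. Summation by parts bounds these inner sums by $Cg_*$.

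It follows that $g_*\preceq\Gamma$. Letting $\delta\to0$ proves the lower bound in (d). If $x_0$ is not a Liouville number, then $|\cos k_jx_0|\ge j^{-C}/C$. Applying (U) to each term of $S$ gives $\Gamma\preceq e^{\kappa\sqrt\lambda}$. By Lemma 5, this proves (d).

*Step 3: A contour integral.* In case (a), $\mathcal C\varphi_j=1$, and we set $\nu=1$ and $M=1/d$.

In case (b), set $\nu=1/q$ and let $T_p,T_q$ be the Chebyshev polynomials. The numbers $\zeta_j=\cos(k_j/q)$ are zeros of $T_q$, and $T_p(\zeta_j)=\cos k_jx_0\ne0$. Let $Y$ be the polynomial of degree less than $q$ which equals $1/T_p$ at the zeros of $T_q$, and define
$$
M(s)=\frac{Y(\cos(k/q))}{T_q(\cos(k/q))}=\frac{Y(\cos(k/q))}{d(s)} .
$$
By partial fractions,
$$
\lim_{\zeta\to\infty}\frac{\zeta\,Y(\zeta)}{T_q(\zeta)}=\sum_{j=1}^q\frac{Y(\zeta_j)}{T_q'(\zeta_j)}=\frac1q\sum_{j=1}^q\frac{\sin(k_j/q)}{\sin k_j\cos k_jx_0}.
$$
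Since $p$ and $q$ are coprime and of opposite parity, $Np-lq=1$ has a solution with $N,l$ odd and $0<N<2q$. Apply (13) with $\theta=1/q$. Each term with $0<|\ell|<q$ sums to zero over $j=1,\dots,q$. The limit is therefore $\pm1$.

In both cases, $M$ is meromorphic, its poles are the $s_j$, and its residues are $1/(d'(s_j)\mathcal C\varphi_j)$. Uniformly for $\sigma$ near $\sigma_\nu$,
$$
M(\lambda\sigma)\sim\pm2e^{-\nu L\sqrt\lambda\sqrt{\sigma-1}} . \tag{14}
$$

Take the path of Lemma 1 together with its mirror image, and dilate them by $\lambda$. Remove the parts with $\operatorname{Re}s<1/2$, and close the contour along $\operatorname{Re}s=1/2$. For large $\lambda$, it winds once around each positive $s_j$. Hence, for $\Phi$ holomorphic on $\mathbb C_+$,
$$
S(\Phi)=\frac1{2\pi i}\oint\Phi(s)M(s)\,ds . \tag{15}
$$
The contour stays at distance at least $1/2$ from the spectrum, and $|k|\asymp\sqrt\lambda$ on it. By (7) and (8), $|M|\preceq e^{-\nu L\mu}$ there.

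*Step 4: The saddle point.* Let $\Phi=EFG$ with $\|G\|_{\mathcal H^1}\le1$. By (U), the integrand in (15) has modulus at most $\lambda^Ce^{L\sqrt\lambda\,\Psi_\nu(s/\lambda)}$. Lemma 1 gives $\Gamma\preceq e^{\kappa_\nu L\sqrt\lambda}$.

For the converse, take $\Phi=e^{2L\sqrt\lambda\,\mathbf h(s/\lambda)}(1+s/\lambda)^{-5}$. By Lemma 1, the part of the contour on which $s/\lambda$ is outside a fixed neighborhood of $\sigma_\nu$ contributes at a strictly smaller exponential rate.

Inside that neighborhood, (14) shows that the integrand is $\exp\{L\sqrt\lambda\,(2\mathbf h(\sigma)-\nu\sqrt{\sigma-1})\}$ times a factor which converges uniformly to a nonvanishing function. Along the vertical segment $\sigma=\sigma_\nu+iv$,
$$
2\mathbf h(\sigma)-\nu\sqrt{\sigma-1}=\kappa_\nu-\tfrac12\Psi_\nu''(\sigma_\nu)v^2+O(v^3).
$$
Laplace's method gives $|S(\Phi)|\asymp\lambda^{3/4}e^{\kappa_\nu L\sqrt\lambda}$. By (L) and Lemma 5, this proves (a) and (b). ∎

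Since $\kappa_\nu$ is strictly decreasing, $x_0=0$ is the unique fixed position with the smallest exponent for the heat equation.

### C. Convex Domains

We use two theorems on a plurisubharmonic weight $\phi$ on $\mathbb C^n$.

- *Hörmander* [20, Thm. 4.4.2]. If $\omega$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\omega|^2e^{-2\phi}<\infty$, then $\bar\partial v=\omega$ has a solution with $\int|v|^2e^{-2\phi}(1+|\xi|^2)^{-2}\le\int|\omega|^2e^{-2\phi}$. The solution of least norm depends linearly on $\omega$.
- *Ohsawa–Takegoshi* [21], for extension from a point. If $\phi(\xi_1)>-\infty$, there is a holomorphic $F_0$ on the unit ball about $\xi_1$ with $F_0(\xi_1)=e^{\phi(\xi_1)}$ and $\int|F_0|^2e^{-2\phi}\le C_n$. The constant depends only on $n$.

**Theorem 3.** *Let $\Omega\subset\mathbb R^n$ be a bounded convex domain with smooth boundary. For Plant (2),*
$$
\gamma\doteq\gamma_{\rm fd}\doteq e^{\Theta(\Omega)\sqrt\lambda}.
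$$
*In particular, if $\Omega$ is centrally symmetric with inradius $r_\Omega$, then $\gamma\doteq\gamma_{\rm fd}\doteq e^{\kappa r_\Omega\sqrt\lambda}$.*

*Proof.* Write $\Theta=\Theta(\Omega)$. Steps 1 and 2 prove the upper bound, and Steps 3 and 4 prove the lower bound.

*Step 1: The Gramian.* For $z_0\in X_+$, let $z(t)=e^{-t\mathcal A}z_0$, and define $W$ by
$$
\langle Wz_0,z_0\rangle=\int_0^\infty\|\partial_{\mathbf n}z(t)\|^2_{L_2(\partial\Omega)}dt .
$$
Extend $z$ by zero outside $\Omega$, and put $\tau=\xi\cdot\xi-\lambda$. Green's formula gives $\partial_t\hat z=\tau\hat z-\int_{\partial\Omega}e^{-ix\cdot\xi}\partial_{\mathbf n}z$. Hence, for $\operatorname{Re}\tau\ge1$,
$$
|\hat z_0(\xi)|=\left|\int_0^\infty\!\!\int_{\partial\Omega}e^{-\tau t-ix\cdot\xi}\,\partial_{\mathbf n}z\right|\le\epsilon\,e^{H_\Omega(\operatorname{Im}\xi)},\qquad \epsilon=C\langle Wz_0,z_0\rangle^{1/2}.
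$$
If $z_0\ne0$, then $\epsilon>0$, because $\hat z_0$ is entire.

With $R=\sqrt{\lambda+1}$, the function $R^{-1}\log|\hat z_0(R\xi)/\epsilon|$ belongs to $\mathcal U(\Omega)$. Therefore $|\hat z_0|\le\epsilon e^{\Theta R/2}$ on $\mathbb R^n$. Since $z_0\in H_0^1$ and $\|\nabla z_0\|^2\le\lambda\|z_0\|^2$, at least three quarters of $\int|\hat z_0|^2$ comes from $|\xi|\le2\sqrt\lambda$. We conclude that
$$
\|W^{-1}\|\le C\lambda^{n/2}e^{\Theta\sqrt\lambda}. \tag{16}
$$

*Step 2: The controller.* In Lemma 4, use the space $\{\partial_{\mathbf n}z_0:z_0\in X_+\}$ with the $L_2(\partial\Omega)$ norm. In orthonormal bases, $A=A^T>0$, $C_+=B^T$ and $AW+WA=BB^T$. Put $Z=W^{-1}$, and let $K_+$ be the observer-based controller
$$
\dot{\hat x}=A\hat x+Bu+ZB(y-B^T\hat x),\qquad u=-B^TZ\hat x .
$$
It is stabilizing, since $A-BB^TZ=-WAZ$ and $A-ZBB^T=-ZAW$ are both similar to $-A$. Writing the loop in terms of the state and the estimation error gives
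$$
Q(s)=-\big[I-B^T(s+A)^{-1}ZB\big]\,\big(B^TZ^{1/2}\big)\,Z\,\big(Z^{1/2}(s+A)^{-1}B\big).
$$

The first factor is unitary for $s=i\omega$, because $ZBB^TZ=(i\omega+A)Z+Z(-i\omega+A)$. By the Lyapunov equation, the squared Frobenius norms of the second and fourth factors are at most $2\operatorname{tr}A$ and $2\operatorname{tr}A^{-1}$. Both traces are $\preceq1$, so $\|Q(i\omega)\|\preceq\|Z\|$ uniformly in $\omega$.

Elliptic regularity gives $\|\mathcal D(i\omega)\|=\|\mathcal C\mathcal R(-i\omega)\|\preceq1$, also uniformly in $\omega$. Lemma 4 and (16) now yield $\gamma_{\rm fd}\preceq e^{\Theta\sqrt\lambda}$.

*Step 3: An entire function.* Assume $0\in\Omega$, and now set $R=\sqrt{\lambda-2}$. Choose $\psi\in\mathcal U(\Omega)$ and $\xi_0\in\mathbb R^n$ with $\psi(\xi_0)\ge\Theta/2-1/R>0$. Necessarily $|\xi_0|<1$. Put
$$
K=(1-1/R)\overline\Omega,\qquad \phi(\xi)=(R-1)\psi(\xi/R),\qquad\xi_1=R\xi_0 .
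$$
Then $\phi-H_K(\operatorname{Im}\xi)$ is bounded above, and it is nonpositive where $\operatorname{Re}\tau\ge-2$.

Take $F_0$ from the Ohsawa–Takegoshi theorem. Let $\chi_0$ be a fixed cutoff function, translated so that it is supported in the unit ball about $\xi_1$ and equals $1$ near $\xi_1$. Solve $\bar\partial v_0=F_0\bar\partial\chi_0$ with the weight $\phi+n\log|\xi-\xi_1|$. The singularity of this weight forces $v_0(\xi_1)=0$. Thus $F_1=\chi_0F_0-v_0$ is entire, and
$$
F_1(\xi_1)\ge C^{-1}e^{\Theta\sqrt\lambda/2},\qquad\int|F_1|^2e^{-2\phi}(1+|\xi|^2)^{-n-2}\preceq1 .
$$

Define
$$
[v]_N^2=\int_{\mathbb C^n}|v|^2e^{-2H_K(\operatorname{Im}\xi)}(1+|\xi|^2)^{-N}.
$$
The bounds on $\phi$ imply
$$
[F_1]_{n+2}<\infty,\qquad [F_1\mathbf 1_{\{\operatorname{Re}\tau\ge-2\}}]_{n+2}\preceq1 . \tag{17}
$$
For entire $v$, the mean value inequality on unit balls gives
$$
|v(\xi)|\le C[v]_N(1+|\xi|)^Ne^{H_K(\operatorname{Im}\xi)}. \tag{18}
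$$

*Step 4: A trajectory supported inside $\Omega$.* Let $\chi$ be a fixed smooth function of $\operatorname{Re}\tau$, equal to $1$ for $\operatorname{Re}\tau\le-2$ and to $0$ for $\operatorname{Re}\tau\ge-1$. For $t\ge0$, the form $\omega(t)=e^{\tau t}F_1\bar\partial\chi$ is $\bar\partial$-closed and is supported where $-2\le\operatorname{Re}\tau\le-1$. Since $|\bar\partial\chi|\le C|\xi|$ and $|\tau|\le\lambda(1+|\xi|^2)$, (17) gives
$$
[\omega(t)]_{n+5}+[\partial_t\omega(t)]_{n+5}\preceq e^{-t}.
$$

Let $v(t)$ be the solution of $\bar\partial v=\omega(t)$ with least norm $[\cdot]_{n+7}$. By Hörmander's theorem and linearity, $v$ is continuously differentiable in $t$, and $[v(t)]_{n+7}+[\partial_tv(t)]_{n+7}\preceq e^{-t}$. The function
$$
\Xi(t,\xi)=\chi e^{\tau t}F_1-v(t)
$$
is entire in $\xi$. It satisfies
$$
\partial_t\Xi-\tau\Xi=\tau v-\partial_tv,\qquad \Xi(0)-F_1=(\chi-1)F_1-v(0).
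$$
The left sides are entire. The right sides satisfy $[\tau v-\partial_tv]_{n+9}\preceq e^{-t}$ and $[(\chi-1)F_1-v(0)]_{n+7}\preceq1$. By (18), for large $\lambda$,
$$
|\partial_t\Xi-\tau\Xi|\preceq e^{-t}(1+|\xi|)^{n+9}\ \text{ on }\mathbb R^n,\qquad|\Xi(0,\xi_1)|\ge C^{-1}e^{\Theta\sqrt\lambda/2}. \tag{19}
$$

For fixed $\lambda$, both $[\Xi(t)]_{n+7}$ and $[\partial_t\Xi(t)]_{n+7}$ are $O(e^{-t})$. By (18) and the Paley–Wiener–Schwartz theorem, $\Xi(t)$ is the Fourier transform of a distribution supported in $K$.

Convolve this distribution with a standard even nonnegative mollifier of radius $\delta/R$. Here $\delta\le1$ is fixed and small enough that the result $z(t)$ is supported in a compact subset of $\Omega$. Then $z\in H^1(0,\infty;H_0^2)$. The transform of the mollifier is at least $\cos1$ at $\xi_1$, and it is $O((1+|\xi|/R)^{-N})$ on $\mathbb R^n$ for every $N$. Hence (19) gives
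$$
\|\dot z+\mathcal Az\|\preceq1,\qquad \|z(0)\|\ge|\Omega|^{-1/2}|\hat z(0,\xi_1)|\ge C^{-1}e^{\Theta\sqrt\lambda/2}.
$$
By (5), $e^{\Theta\sqrt\lambda}\preceq\gamma$. The last statement of the theorem follows from Lemma 2. ∎

The proof also shows that $\|W^{-1}\|\doteq e^{\Theta(\Omega)\sqrt\lambda}$. Thus $\Theta(\Omega)$ is the exact exponent of the least control energy needed to stabilize the worst unit state in $X_+$.

## VII. NUMERICAL VALUES

The values in this section are evaluations of the formulas above. The constants in Theorem 1 are $\kappa\approx1.5870$ and $C_0\approx0.0879$. Table I lists the exponents for the heat equation on the unit interval.

**TABLE I.** Limit of $\lambda^{-1/2}\log\gamma$ for $w_t=w_{xx}+\lambda w+f$.

| Sensor | Exponent |
|---|---|
| $w(0,t)$ | 1.3305 |
| $w(1/2,t)$ | 1.5257 |
| $w(2/3,t)$ | 1.5600 |
| $w(1/4,t)$ or $w(3/4,t)$ | 1.5719 |
| $w(x_0,t)$, $x_0$ irrational and not Liouville | 1.5870 |
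| $w_x(1,t)$ | 1.5870 |
| $w(1/3,t)$ | $\infty$ |

For this PDE with the boundary conditions in (1), the largest value of $\lambda$ reported in [1] is $21.97$. There the leading term of Theorem 1 is about $3.1$. It is about $2.2\times10^3$ at $\lambda=100$ and $3.0\times10^9$ at $\lambda=400$. These figures come from an asymptotic formula and are not certified bounds at those values of $\lambda$.

## VIII. CONCLUSIONS

We have found the exact asymptotics of the optimal $L_2$-gain for the plant of [1]. The leading term depends on the coefficients only through $\int_0^1a^{-1/2}dx$. The collocated sensor is exponentially worse than a sensor at the opposite end. For the heat equation, the exponent at a rational position which detects all modes is determined by the denominator. On smooth convex domains with full boundary actuation and measurement, the exponent is $\Theta(\Omega)$, and an observer-based controller achieves it.

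Theorem 2 concerns fixed positions, and its estimates are not uniform in $x_0$. We have not treated interior sensors for variable coefficients, nonconvex domains, or actuation on only part of the boundary of a domain. A closed form for $\Theta(\Omega)$ when $r_\Omega<l_\Omega$ also remains open.

## APPENDIX

*Proof of Lemma 3.* Take an admissible controller with finite gain $\gamma'$. For $t\le0$, let $\tilde w=w^f+e^{t\mathcal A}\beta$, which is square integrable. Let $\chi_T$ vanish for $t\le-2T$, equal $1$ for $t\ge-T$, and be affine in between. Label the initial time $-2T$, and apply the disturbance $f_T=\chi_Tf+\dot\chi_T\tilde w$. Then $f_T\to f$ in $L_2$ as $T\to\infty$.

On $[-2T,0]$, the state $\chi_T\tilde w$ with $u=y=0$ solves the closed-loop equations. By uniqueness, the closed-loop state $w$ satisfies $w(0)=w^f(0)+\beta$.

Put $z^0(t)=w^g(-t)$ and $z=z^0+e^{-t\mathcal A}\alpha$. Both satisfy $\dot z+\mathcal Az=-g(-t)$. Integrate (3) with $z^0$ over $t<0$, where $u=0$, and with $z$ over $t>0$, where $\mathcal B^*z=0$. Adding the results gives
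$$
-\langle w(0),\alpha\rangle=\int_{\mathbb R}\langle f_T,z^0\rangle+\int_0^\infty\langle f,e^{-t\mathcal A}\alpha\rangle-\int_{\mathbb R}\langle w(t),g(-t)\rangle .
$$
Since $w^f$ is square integrable, $\Pi_+w^f(0)=-\int_0^\infty e^{-t\mathcal A}\Pi_+f\,dt$. Therefore
$$
\langle\alpha,\beta\rangle=\int_{\mathbb R}\langle w(t),g(-t)\rangle-\int_{\mathbb R}\langle f_T,z^0\rangle .
$$
By duality, $\|z^0\|_{1/m}\le\rho\|g\|_{1/m}$. The right side is thus at most $(\gamma'+\rho)\|f_T\|_m\|g\|_{1/m}$ in modulus. Let $T\to\infty$ and $\gamma'\downarrow\gamma$.

For (5), we may treat real and imaginary parts separately. Set $f(t)=g(t)=-(\dot z+\mathcal Az)(-t)$ for $t<0$, and $f=g=0$ for $t>0$. Take $\alpha=\beta=\Pi_+z(0)$. Then $w^f=z(-t)-e^{t\mathcal A}\beta$ for $t<0$, so the first part gives $\|\Pi_+z(0)\|^2\le(\gamma+\rho)\|f\|^2$. Variation of constants on the stable modes gives $\|(I-\Pi_+)z(0)\|^2\le\rho\|f\|^2$. Adding these proves (5). ∎

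*Proof of Lemma 4.* Let $P$ be the transfer function from $u$ to $y$, and let $\mathcal D_0=\mathcal D(0)$. In the variable $\zeta=w-\mathcal D_0u$, the plant is
$$
\dot\zeta=\mathcal A\zeta+f-\mathcal D_0\dot u,\qquad y=\mathcal C\zeta+P(0)u .
$$
Thus $P(s)=P(0)-s\mathcal C\mathcal R(s)\mathcal D_0$.

Let $\Pi_N$ project onto the first $N\ge\dim X_+$ modes, and put $P_N(s)=P(0)-s\mathcal C\mathcal R(s)\Pi_N\mathcal D_0$. Then $P_N-P_+$ is rational, proper and stable. For $\operatorname{Re}s\ge0$, in unweighted norms,
$$
\|(P-P_N)(s)\|\le|s|\,\|\mathcal C\mathcal A^{-1}\|\,\|(I-\Pi_N)\mathcal D_0\| .
$$
The last factor tends to zero because $\mathcal D_0$ has finite rank. Since $sQ(s)$ is bounded, $Q(P-P_N)\to0$ uniformly on $\operatorname{Re}s\ge0$.

Use the finite-dimensional controller $u=K_+\big(y-(P_N-P_+)u\big)$, with a stable realization of $P_N-P_+$. This controller is strictly proper. Hence $\dot u$ is a linear function of the controller state and of $\mathcal C\zeta$.

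The closed-loop generator is therefore a finite-rank, relatively bounded perturbation of $\operatorname{diag}(\mathcal A,0)$. Such a perturbation has relative bound zero. So the generator has compact resolvent and generates an analytic semigroup. Maximal $L_2$-regularity shows that the controller is admissible. The loop is exponentially stable if it has no eigenvalue with $\operatorname{Re}s\ge0$.

For an eigenvector with such an eigenvalue, the input to $K_+$ is $C_+\Pi_+w+(P-P_N)(s)u$. Since $K_+$ stabilizes $(A,B,C_+)$, we get $u=Q(s)(P-P_N)(s)u$. For large $N$ this forces $u=0$. The stable modes, the filter state and the state of the stabilized finite-dimensional loop then all vanish, which is a contradiction.

The gain is therefore the supremum over the imaginary axis of the norm of
$$
\mathcal R+\mathcal D\,\big(I-Q(P-P_N)\big)^{-1}Q\,\mathcal C\mathcal R .
$$
Letting $N\to\infty$ proves the lemma. ∎

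*Proof of Lemma 5.* Let $\mathfrak b(s)=\prod_{s_j>0}(s-s_j)/(s+s_j)$. We have $d(s)=O(e^{L|s|^{1/2}})$, and $|d(s)|\to\infty$ as $|s|\to\infty$ in $\overline{\mathbb C}_+$. Hence $d/\mathfrak b$ and $\mathfrak b/d$ are Smirnov functions. The functions $E\mathfrak b/d$ and $F\mathfrak b/d$ have bounded boundary values, so they belong to $\mathcal H^\infty$.

*Lower bound.* The number $\Gamma$ is the norm of the bilinear form $S(EFG_1G_2)$ on $\mathcal H^2$. This form has real coefficients. It therefore suffices to consider unit vectors $G_1,G_2$ which are real on $(0,\infty)$.

Define $f$ through its Fourier transform in time: $\hat f(i\omega)$ is the vector of least $\|\cdot\|_m$-norm with $\mathcal C\mathcal R(i\omega)\hat f=FG_2/d$. Then $f$ is real and $\|f\|_m=1$. The function $FG_2/d$ differs from the sum of its principal parts in $\mathbb C_+$ by an element of $\mathcal H^2$. Consequently,
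$$
\mathcal Cw^f(t)=-\sum_{s_j>0}\frac{F(s_j)G_2(s_j)}{d'(s_j)}e^{s_jt},\qquad t<0 .
$$

In the same way, (6) provides a real $g$ with $\|g\|_{1/m}=1$ and $\mathcal B^*\mathcal R(i\omega)\hat g=EG_1/d$. Using the formula for $\mathcal B^*\varphi_j$ in (6), we see that the hypotheses of Lemma 3 hold with
$$
\alpha=\sum_{s_j>0}\frac{E(s_j)G_1(s_j)}{\|\varphi_j\|^2}\varphi_j,\qquad \beta=\sum_{s_j>0}\frac{F(s_j)G_2(s_j)}{d'(s_j)\,\mathcal C\varphi_j}\varphi_j .
$$
By orthogonality, $\langle\alpha,\beta\rangle=S(EFG_1G_2)$. Thus $\Gamma\le\gamma+\rho$.

*Upper bound.* The residue of $P_+$ at $s_j$ is $\mathcal C\varphi_j/d'(s_j)\neq0$. Let $Q$ be any real, stable, strictly proper rational function with
$$
Q(s_j)=0,\qquad Q'(s_j)=-d'(s_j)/\mathcal C\varphi_j\qquad(s_j>0). \tag{20}
$$
Then $P_+Q$ and $P_+(1+P_+Q)$ are stable. Hence $K_+=Q/(1+P_+Q)$ is internally stabilizing. Lemma 4 gives $\gamma_{\rm fd}\le\rho+\sup_\omega\varpi|Q|$, where $\varpi=|EF|/|d|^2$ is bounded, continuous and positive on the imaginary axis.

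Fix one solution $Q_0$ of (20). The others are $Q_0+\mathfrak b^2Q_1$, with $Q_1$ stable, strictly proper and rational. Allowing complex coefficients does not lower the infimum of $\sup\varpi|Q|$, since we can average $Q(s)$ with $\overline{Q(\bar s)}$.

By the Hahn–Banach theorem in $C_0(\mathbb R)$, this infimum equals $|\int\varpi Q_0\,d\mathfrak m|$ for some measure $\mathfrak m$ of total variation at most $1$ which annihilates every $\varpi\mathfrak b^2Q_1$. By the theorem of F. and M. Riesz [22], $\varpi\mathfrak b^2d\mathfrak m=G_0\,d\omega/2\pi$ with $G_0\in\mathcal H^1$.

The Smirnov function $G=G_0d^2/(\mathfrak b^2EF)$ has boundary modulus $|G_0|/\varpi$, so $\|G\|_{\mathcal H^1}\le1$. The residue theorem and (20) give
$$
\left|\int\varpi Q_0\,d\mathfrak m\right|=\left|\sum_{s_j>0}\frac{Q_0'(s_j)G_0(s_j)}{\mathfrak b'(s_j)^2}\right|=|S(EFG)|\le\Gamma .
$$
Hence $\gamma_{\rm fd}\le\Gamma+\rho$. ∎
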